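# Scenario-based optimization with integer decisions: a sample bound that is exact to first order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach replaces an uncertain convex constraint by $N$ independent samples of it. With $n$ continuous variables, about $n/\epsilon$ samples make the scenario solution violate the constraint with probability at most $\epsilon$. When $z$ of the variables are integer, the published a-priori bounds for general convex constraints either grow like $2^z$ or depend on the range of the integer variables.

In this paper we give a bound that has neither drawback. The role of $n$ is taken by $s=(z+1)n-z(z-1)/2$. With ties broken lexicographically, $\epsilon^{-1}\big(\sqrt s+\sqrt{z\ln(9z^4)+\ln(1/\beta)}\,\big)^2$ scenarios suffice for confidence $1-\beta$. We also construct programs whose scenario solution needs essentially $s/\epsilon$ scenarios. Consequently, for fixed $\beta<1/2$, the worst-case sample size of the scenario solution is $(1+o(1))s/\epsilon$ as $n\to\infty$ and $\epsilon\to0$, uniformly in $z$.

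**Keywords:** Scenario approach, mixed-integer convex optimization, sample complexity, flatness theorem.

## 1 Introduction

We study decision problems with a convex uncertain constraint, in which some of the variables may have to be integer. Let $n\ge1$, $0\le z\le n$ and $\mathcal M\doteq\mathbb Z^z\times\mathbb R^{n-z}$. The robust mixed-integer program is

$$\mathrm{RMP}:\ \min_{x\in\mathcal X\cap\mathcal M}c^Tx\quad\text{subject to } f(x,\delta)\le0,\ \forall\delta\in\Delta. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is convex and possibly unbounded, and $f(\cdot,\delta)$ is convex on $\mathcal X$ for every $\delta$. The dependence of $f$ on $\delta$ is arbitrary. Given a probability Prob on $\Delta$, the chance-constrained counterpart of (1) only asks that $\mathrm{Prob}\{f(x,\delta)>0\}\le\epsilon$. The scenario approach looks for a point with this property by enforcing $N$ randomly drawn constraints.

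For $z=0$, Theorem 1 of (M.C. Campi and G. Calafiore 2004) shows that the approach succeeds with probability at least $1-\beta$ when

$$N\ge\frac2\epsilon\ln\frac1\beta+2n+\frac{2n}\epsilon\ln\frac2\epsilon. \tag{2}$$

The failure probability was later bounded by

$$\sum_{i=0}^{n-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i} \tag{3}$$

in (M.C. Campi and S. Garatti 2008), with equality for fully-supported problems. This settles the continuous case. Both results rest on the fact that at most $n$ of the sampled constraints determine the solution.

With integer variables, the number of constraints needed to determine the solution can reach

$$h\doteq2^z(n-z+1)-1,$$

see (J.-P. Doignon 1973, G. Averkov and R. Weismantel 2012). Sample bounds with $h$ in place of $n$ appear in (G. Calafiore, D. Lyons and L. Fagiano 2012) and (J.A. De Loera et al. 2018). The recent paper (G. Calafiore 2026) determines, to within one binomial term, what can be deduced from such a count alone. All these bounds call for about $h/\epsilon$ scenarios or more.

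A second route is a union bound over the possible integer values (P. Mohajerin Esfahani, T. Sutter and J. Lygeros 2015, S. Grammatico et al. 2016). If each integer variable has $R$ values, this gives order $(n-z+z\ln R+\ln(1/\beta))/\epsilon$, which diverges with $R$. Bounds from learning theory (T. Alamo, R. Tempo and E.F. Camacho 2009) need a finite VC-dimension, which convexity does not provide. Finally, the certificates of (S. Garatti and M.C. Campi 2025) apply to integer programs, but depend on a complexity that is observed only after solving.

### 1.1 The price of integrality

These results leave the following question open.

> If only $n$ and $z$ are known, how many scenarios make the solution of the sampled mixed-integer program feasible for the chance constraint?

We answer it to first order: the dimension $n$ must be replaced by approximately $(z+1)(n-z/2)$. Thus the factor $2^z$ can be lowered to $z+1$, with no assumption on the range. On the other hand, no bound linear in $n$ holds for the scenario solution uniformly in $z$.

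The upper bound comes from a deterministic fact. Exponentially many constraints may be needed to certify that a point is optimal. Only quadratically many are needed to certify that it is optimal *within its own residue class* modulo $9z^4$. The number of classes then enters the sample size through its logarithm.

Several ingredients have earlier sources.

- Recursion along flat lattice directions goes back to (H.W. Lenstra 1983).
- Fixing the residue class of a solution is used for algorithmic purposes in (D. Dadush, F. Eisenbrand and T. Rothvoss 2023).
- Our induction is related to the approximation of lattice-free sets by polyhedra with few facets in (G. Averkov, A. Basu and J. Paat 2018).
- The averaging over subsamples in Section 3.2 follows (K.L. Clarkson and P.W. Shor 1989) and (O. Bousquet et al. 2020).

## 2 Scenario-Based Mixed-Integer Programs

We use the terminology of (M.C. Campi and G. Calafiore 2004).

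**Definition 1 (Violation probability).** For $x\in\mathcal X$, let $V(x)\doteq\mathrm{Prob}\{\delta\in\Delta: f(x,\delta)>0\}$. ⋆

Write $x\prec y$ if $(c^Tx,x_1,\dots,x_n)$ precedes $(c^Ty,y_1,\dots,y_n)$ lexicographically. The *solution* of a program is its $\prec$-smallest feasible point, when such a point exists. In particular, a unique minimizer is the solution.

**Definition 2 (Scenario program).** Given independent samples $\delta^{(1)},\dots,\delta^{(N)}$ with distribution Prob, let

$$\mathrm{RMP}_N:\ \min_{x\in\mathcal X\cap\mathcal M}c^Tx\quad\text{subject to } f(x,\delta^{(i)})\le0,\ i=1,\dots,N.$$

Its solution is denoted by $\hat x_N$. The *failure probability* is

$$P_N(\epsilon)\doteq\mathrm{Prob}^N\{\hat x_N\text{ exists and }V(\hat x_N)>\epsilon\}.\qquad\star$$

As is customary in this theory, all events whose probability is taken are assumed measurable. Throughout the paper,

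$$s\doteq(z+1)n-\frac{z(z-1)}2,\qquad q\doteq9z^4\ \text{ for } z\ge1,\qquad q\doteq1\ \text{ for } z=0.$$

The main result is the following.

**Theorem 1.** *Let $\epsilon,\beta\in(0,1)$. For every $N\ge1$ and every $\gamma\in(0,1)$,*

$$P_N(\epsilon)\le q^z\gamma^{-s}\big(1-(1-\gamma)\epsilon\big)^N. \tag{4}$$

*In particular, $P_N(\epsilon)\le\beta$ whenever*

$$N\ge\frac1\epsilon\Big(\sqrt s+\sqrt{z\ln q+\ln(1/\beta)}\Big)^2. \tag{5}$$

⋆

The next theorem shows that $s$ cannot be replaced by anything substantially smaller.

**Theorem 2.** *Suppose that $d\doteq s-2z-1\ge1$. Fix $N\ge1$ and $\epsilon\in(0,1)$, and put $\lambda\doteq N\ln\frac1{1-\epsilon}$. Then*

$$\sup P_N(\epsilon)\ge\sum_{i=0}^{d-1}e^{-\lambda}\frac{\lambda^i}{i!}. \tag{6}$$

*The supremum is over all programs with the given $n$ and $z$, and all Prob. Inequality (6) remains true if we require that $\mathcal X$ be compact, $\Delta$ be finite, RMP be feasible, and $\mathrm{RMP}_N$ always have a unique minimizer.* ⋆

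Let $N^*$ be the least $N\ge1$ for which $P_N(\epsilon)\le\beta$ holds for all programs with the given $n$ and $z$, and all Prob.

**Corollary 1.** *Let $n\ge3$, $\epsilon\le1/2$ and $\beta<1/2$. Then $N^*$ is within absolute constant factors of*

$$\frac{(z+1)n+\ln(1/\beta)}{\epsilon}.$$

*Moreover, if $n\to\infty$, $\epsilon\to0$ and $\ln(1/\beta)=o(s)$, with $z\in\{0,\dots,n\}$ varying arbitrarily, then*

$$N^*=(1+o(1))\,\frac s\epsilon.\qquad\star$$

The proofs are given in Section 3.

### 2.1 Discussion on main result

*Remark 1 (The continuous case).* For $z=0$, the right-hand side of (5) is at most $2(n+\ln(1/\beta))/\epsilon$. It is therefore smaller than that of (2) for all values of the parameters. It has the same leading term $n/\epsilon$ as the sample size obtained from (3), although the exact formula (3) remains preferable in this case. The new content of Theorem 1 is for $z\ge1$. ⋆

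*Remark 2 (Comparison with earlier integer bounds).* For very small $z$, the bounds based on $h$ can be smaller than (5). For small ranges, such as binary variables, the union bound is better. The gain of (5) is that it is polynomial in $n$ and $z$ and also independent of the range. By Corollary 1, no bound in terms of $n,z,\epsilon,\beta$ alone can improve its leading term. ⋆

*Remark 3 (Support constraints).* Suppose that a solution exists for every multi-sample. A constraint is a *support constraint* if its removal changes the solution. Among $N+1$ sampled constraints, a given one is a support constraint exactly when the solution for the other $N$ violates it. Their expected number is thus $(N+1)\mathrm E[V(\hat x_N)]$.

By (5), $NV(\hat x_N)$ is stochastically dominated by $(\sqrt s+\sqrt{z\ln q+Y})^2$, with $Y$ exponential of mean one. This expression is concave in $Y$. Hence the expected number of support constraints is at most

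$$(1+1/N)\big(\sqrt s+\sqrt{z\ln q+1}\big)^2,$$

even though individual multi-samples can have exponentially many. ⋆

*Remark 4 (Scope).* Theorem 1 concerns the ordinary scenario solution, whose cost never exceeds the optimal cost of RMP. Residue classes appear only in the analysis, so the program to be solved is unchanged. Theorem 2 concerns this same solution, and does not exclude that other ways of using the scenarios need fewer of them. ⋆

## 3 Technical preliminaries and proofs

### 3.1 Preliminaries

Two classical results are needed. For the first see (R.T. Rockafellar 1970), and for the second see Chapter VII of (A. Barvinok 2002).

**Lemma 1 (Helly).** *A finite family of convex sets in $\mathbb R^k$ with empty intersection has a subfamily of at most $k+1$ sets with empty intersection.* ⋆

**Lemma 2 (Flatness).** *If a compact convex set in $\mathbb R^k$ with non-empty interior contains no integer point, then there is a non-zero $u\in\mathbb Z^k$ such that $u^Tx$ varies over an interval of length at most $k^{5/2}$ on that set.* ⋆

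Lemma 2 extends to every non-empty bounded convex set $D$ without integer points, with $\frac98k^{5/2}$ in place of $k^{5/2}$. Indeed, shrink the closure of $D$ by the factor $8/9$ towards a point of its relative interior. The result is a compact subset of $D$, and Lemma 2 applies to a small closed neighborhood of it.

We now state the instrumental result. Put $\Gamma\doteq q\mathbb Z^z\times\mathbb R^{n-z}$, and note that $\mathcal M$ is the union of $q^z$ translates of $\Gamma$.

**Theorem 3.** *Let $\mathcal X,C_1,\dots,C_N\subseteq\mathbb R^n$ be convex. Let $x^*$ be the $\prec$-smallest point of $\mathcal X\cap\mathcal M\cap\bigcap_{i=1}^NC_i$. Then there is $B\subseteq\{1,\dots,N\}$ with $|B|\le s$ such that $x^*$ is the $\prec$-smallest point of*

$$\mathcal X\cap(x^*+\Gamma)\cap\bigcap_{i\in B}C_i.\qquad\star$$

**Proof.** We assume that $\mathcal X$ is bounded; this assumption is removed in Appendix A. After a translation, $x^*=0$. Define the convex sets

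$$G\doteq\{x\in\mathcal X:x\prec0\},\qquad Q(B)\doteq G\cap\bigcap_{i\in B}C_i,\qquad K\doteq Q(\{1,\dots,N\}).$$

Then $K\cap\mathcal M=\emptyset$. Also, $x\in K$ implies $tx\in K$ for $0<t\le1$. We must find $B$ with $|B|\le s$ and $Q(B)\cap\Gamma=\emptyset$.

The following consequence of Lemma 1 is used repeatedly.

> **(H)** Let $L$ be a linear subspace, and let $U\subseteq G\cap L$ be convex and disjoint from $K$. Then $U\cap Q(B)=\emptyset$ for some $B$ with $|B|\le\dim L$.

To see this, apply Lemma 1 in $L$ to $U$ and the sets $C_i\cap L$. The latter all contain $0$, so a subfamily with empty intersection must include $U$.

For $z=0$ we have $K=\emptyset$, and (H) with $U=G$ proves the theorem. From now on $z\ge1$, and

$$\omega\doteq\frac q{8z}=\frac98z^3,\qquad \eta\doteq\frac1{4z}=\frac{2\omega}q,\qquad\theta_j\doteq\frac12+2\eta(j-1),\quad j=0,\dots,z.$$

All $\theta_j$ lie in $[0,1)$, and $\theta_j\ge1/2$ for $j\ge1$.

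*Step 1: choice of coordinates.* Let $L_j\doteq\{x:x_{j+1}=\dots=x_z=0\}$, so that $\dim L_j=n-z+j$ and $L_z=\mathbb R^n$. We claim that, after a unimodular change of the first $z$ coordinates,

$$|x_j|\le\omega\quad\text{for all }x\in K\cap L_j,\qquad j=1,\dots,z. \tag{7}$$

Such a change preserves $\mathcal M$ and $\Gamma$. The order $\prec$ is not used again, so $G$ is simply carried along as a convex set.

Proceed in the order $j=z,z-1,\dots,1$. If $K\cap L_j$ is empty, there is nothing to do. Otherwise, its projection on the first $j$ coordinates is bounded and convex, has no integer point, and has $0$ in its closure. The extension of Lemma 2 gives a non-zero $u\in\mathbb Z^j$ with $|u^Tx|\le\omega$ on this projection. We may take $u$ primitive, and then a unimodular change of the first $j$ coordinates turns $u^Tx$ into $x_j$. The inequalities already obtained are not affected. This proves (7).

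Note also that $K\cap L_0=\emptyset$, because $L_0\subseteq\mathcal M$.

*Step 2: an induction on $j$.* For convex sets $W\subseteq P$ and $\theta\in[0,1)$, define

$$[W,P]_\theta\doteq\{\alpha w+(1-\alpha)p:\ w\in W,\ p\in P,\ \theta<\alpha\le1\}.$$

This set is convex, contains $W$, and is contained in $P$.

For $j=0,\dots,z$ we construct an index set $B_j$ with $|B_j|\le\sum_{i=1}^j\dim L_i$ such that

$$K\cap[W_j,\,Q_j\cap L_j]_{\theta_j}=\emptyset, \tag{8}$$

where

$$Q_j\doteq Q(B_j),\qquad W_j\doteq\mathrm{conv}(Q_j\cap L_j\cap\Gamma).$$

For $j=0$ take $B_0=\emptyset$; then (8) holds because $K\cap L_0=\emptyset$.

Let $j\ge1$ and suppose that $B_{j-1}$ has been constructed. The set $B_j$ will contain $B_{j-1}$, so that $K\subseteq Q_j\subseteq Q_{j-1}$. Consider

$$U_0\doteq[W_{j-1},\,Q_{j-1}\cap L_{j-1}]_{\theta_{j-1}},\qquad U_1\doteq[W_{j-1},\,Q_{j-1}\cap L_j]_{\theta_{j-1}+\eta}.$$

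By the induction hypothesis, $U_0\cap K=\emptyset$. We distinguish two cases.

*Case A: $U_1\cap K=\emptyset$.* By (7), the set $\{x\in G\cap L_j:x_j>\omega\}$ is disjoint from $K$. Using (H), add at most $\dim L_j$ indices to $B_{j-1}$ to obtain $B_j$ such that $x_j\le\omega$ on $Q_j\cap L_j$. Since $\omega<q$, a point of $Q_j\cap L_j\cap\Gamma$ either has $x_j=0$, and then lies in $W_{j-1}$, or has $x_j\le-q$.

Suppose that a point $y$ belongs to the intersection in (8). Omitting any term with zero weight, we can write

$$y=\alpha_1w+\alpha_2e+(1-\alpha_1-\alpha_2)p,\qquad\theta_j<\alpha_1+\alpha_2\le1,$$

with $\alpha_1,\alpha_2\ge0$, $w\in W_{j-1}$, $e,p\in Q_j\cap L_j$ and $e_j\le-q$. By (7),

$$-\omega\le y_j\le-\alpha_2q+\omega,$$

so $\alpha_2\le\eta$. Hence $\alpha_1>\theta_j-\eta=\theta_{j-1}+\eta$. Merging $e$ and $p$ into a single point of $Q_{j-1}\cap L_j$ shows that $y\in U_1$. This contradicts $U_1\cap K=\emptyset$, so (8) holds.

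*Case B: there is $y\in U_1\cap K$.* Write $y=\alpha w+(1-\alpha)p$ with $w\in W_{j-1}$, $p\in Q_{j-1}\cap L_j$ and $\alpha>\theta_{j-1}+\eta$. If $y_j=0$, then $\alpha=1$ or $p_j=0$. Either would give $y\in U_0$, which is impossible. The two signs are treated symmetrically, so by (7) we may assume $0<y_j\le\omega$.

Apply (H) to $U_0$, adding at most $\dim L_{j-1}$ indices to obtain $B_j$ with $Q_j\cap U_0=\emptyset$. Since $W_{j-1}\subseteq U_0$,

$$Q_j\cap L_{j-1}\cap\Gamma=\emptyset. \tag{9}$$

We claim that the same indices also give

$$x_j>-q/2\quad\text{on }Q_j\cap L_j. \tag{10}$$

Suppose instead that $e\in Q_j\cap L_j$ has $e_j\le-q/2$. Put

$$t\doteq\frac{y_j}{y_j-e_j}\in(0,\eta],\qquad v\doteq(1-t)y+te.$$

Then $v\in Q_j$ and $v_j=0$. Moreover, $v=\alpha'w+(1-\alpha')p'$ for some $p'\in Q_{j-1}\cap L_j$, where

$$1>\alpha'=(1-t)\alpha\ge\alpha-\eta>\theta_{j-1}.$$

From $v_j=w_j=0$ we get $p'_j=0$, so $v\in U_0$. This contradicts $Q_j\cap U_0=\emptyset$ and proves (10).

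By (9) and (10), every point of $Q_j\cap L_j\cap\Gamma$ has $x_j\ge q$. The same is then true on $W_j$. Since $\theta_j\ge1/2$, every point of $[W_j,Q_j\cap L_j]_{\theta_j}$ satisfies

$$x_j>q/2-q/4>\omega.$$

By (7), such a point is not in $K$. Thus (8) holds in this case too.

*Step 3: conclusion.* By (8) with $j=z$, the set $W_z$ is disjoint from $K$. Apply (H) to it in $\mathbb R^n$, and add the resulting indices to $B_z$ to obtain $B$. The set $Q(B)\cap\Gamma$ is both contained in $W_z$ and disjoint from it, so it is empty. Finally,

$$|B|\le n+\sum_{j=1}^z(n-z+j)=s.\qquad\star$$

### 3.2 Proof of Theorem 1

Let $\Gamma_1,\dots,\Gamma_{q^z}$ be the translates of $\Gamma$ that make up $\mathcal M$. For $I\subseteq\{1,\dots,N\}$, let $\hat x_{r,I}$ be the solution, if it exists, of

$$\min_{x\in\mathcal X\cap\Gamma_r}c^Tx\quad\text{subject to } f(x,\delta^{(i)})\le0,\ i\in I.$$

Let $E_{r,I}$ be the event that $\hat x_{r,I}$ exists, has $V(\hat x_{r,I})>\epsilon$, and satisfies all the sampled constraints with indices outside $I$. Those constraints are independent of the ones that define $\hat x_{r,I}$. Therefore

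$$\mathrm{Prob}^N(E_{r,I})\le(1-\epsilon)^{N-|I|}. \tag{11}$$

Let $E$ be the event that $\hat x_N$ exists and $V(\hat x_N)>\epsilon$. Fix a multi-sample in $E$, and let $r$ be such that $\hat x_N\in\Gamma_r$. Apply Theorem 3 with $C_i=\{x\in\mathcal X:f(x,\delta^{(i)})\le0\}$. It provides $B$ with $|B|\le s$ and $\hat x_{r,B}=\hat x_N$. Since $\hat x_N$ satisfies every sampled constraint, $\hat x_{r,I}=\hat x_N$ for all $I\supseteq B$. So the multi-sample lies in $E_{r,I}$ for all these $I$.

Give each set $I$ the weight $\gamma^{|I|}(1-\gamma)^{N-|I|}$. The sets containing $B$ have total weight $\gamma^{|B|}\ge\gamma^s$. Hence, for every multi-sample,

$$\gamma^s\,1_E\le\sum_{r=1}^{q^z}\sum_I\gamma^{|I|}(1-\gamma)^{N-|I|}\,1_{E_{r,I}}.$$

Taking expectations and using (11) gives

$$\gamma^sP_N(\epsilon)\le q^z\big(\gamma+(1-\gamma)(1-\epsilon)\big)^N,$$

which is (4).

To derive (5), put $\kappa\doteq z\ln q+\ln(1/\beta)$ and $\gamma\doteq\sqrt s/(\sqrt s+\sqrt\kappa)$. Then

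$$s\ln\frac1\gamma\le s\,\frac{1-\gamma}\gamma=\sqrt{s\kappa},$$

while (5) gives $(1-\gamma)\epsilon N\ge\sqrt{s\kappa}+\kappa$. The right-hand side of (4) is thus at most $q^ze^{-\kappa}=\beta$. ⋆

### 3.3 Proof of Theorem 2

The construction has $z+1$ levels. At each of the first $z$ levels, one integer variable records a bound on each variable not yet fixed. Rounding this integer leaves the others a little room, and the next level uses them again on a finer scale.

The hypothesis $d\ge1$ implies $n\ge2$. Put $m\doteq n-1$ and assume first that $z\le m$. The variables are $x=(x_1,\dots,x_m)$ and $w$, with $x_1,\dots,x_z$ integer. The cost is $w$.

*Step 1: scenarios and candidate solutions.* Fix an integer $M\ge2$ and let

$$\mathcal I\doteq\{(l,j):1\le l\le z+1,\ l\le j\le m\}.$$

This set has $\sum_{l=1}^{z+1}(n-l)=d$ elements. Let Prob be uniform on $\Delta\doteq\{0,\dots,M-1\}^{\mathcal I}$. We regard an element of $\Delta$ as an array with rows indexed by $l$.

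For $t\in\Delta$, define $u_{l,j}(t)\doteq t_{l,j}$, with the exception that

$$u_{l,l}(t)\doteq\sum_{j=l}^mM^{j-l}t_{l,j}\qquad\text{for } l\le z.$$

All these numbers lie in $[0,M^m)$. With $b\doteq8mM^{2m}$, define the integer point $\xi(t)$ by

$$\xi_j(t)\doteq\sum_{l:\,(l,j)\in\mathcal I}b^{j-l}u_{l,j}(t),\qquad j=1,\dots,m.$$

Choose $R\ge1$ such that all the points $\xi(t)$ lie in $[0,R]^m$.

*Step 2: functions that read the array.* For $l\le z+1$, the coordinates $\xi_1(t),\dots,\xi_{l-1}(t)$ determine the first $l-1$ rows of $t$. Indeed, subtracting the contribution of the earlier rows from $\xi_i(t)$ leaves $u_{i,i}(t)$, whose digits in base $M$ form row $i$.

By interpolation on a finite set, for each $(l,j)\in\mathcal I$ there is therefore a polynomial $\varphi_{l,j}$, depending only on $x_1,\dots,x_{l-1}$, such that

$$\varphi_{l,j}(\xi(t))=\sum_{i<l}b^{j-i}u_{i,j}(t)\qquad\text{for all }t\in\Delta.$$

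Put $y_{l,j}(x)\doteq b^{l-j}\big(x_j-\varphi_{l,j}(x)\big)$. Then

$$0\le y_{l,j}(\xi(t))-u_{l,j}(t)=\sum_{i>l:\,(i,j)\in\mathcal I}b^{l-i}u_{i,j}(t)\le\frac{2M^m}b=\frac1{4mM^m}. \tag{12}$$

The difference in (12) is zero if $j=l$ or $l=z+1$.

Define $g_{l,j}\doteq y_{l,j}$, with the exception that

$$g_{l,l}\doteq y_{l,l}-\sum_{j>l}M^{j-l}y_{l,j}+\frac14\qquad\text{for } l\le z.$$

From (12),

$$t_{l,j}\le g_{l,j}(\xi(t))\le t_{l,j}+\frac14\qquad\text{for all }(l,j)\in\mathcal I. \tag{14}$$

*Step 3: the program.* Choose positive rationals $\Lambda_1,\rho_1,\dots,\Lambda_{z+1},\rho_{z+1}$, in this order, as follows.

- **(a)** Take $\Lambda_l$ so large that $\Lambda_l\sum_{i<l}\rho_ix_i^2-g_{l,j}(x)$ is convex on $[0,R]^m$ for every $j$ with $(l,j)\in\mathcal I$. This is possible because $g_{l,j}$ is a linear function plus a polynomial in $x_1,\dots,x_{l-1}$.
- **(b)** Take $\rho_l$ so small that $\Lambda_l\rho_l\le1/(4m^2R^2b^m)$ and, for $l\ge2$, $\rho_l\le\rho_{l-1}/(2mR^2)$.

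Set $\rho_j\doteq\rho_{z+1}$ for $j>z+1$, and let $H(x)\doteq\sum_{j=1}^m\rho_jx_j^2$. The program is specified by

$$\mathcal X\doteq\{(x,w):x\in[0,R]^m,\ H(x)\le w\le H(R,\dots,R)\},$$

$$f\big((x,w),\delta\big)\doteq\max_{(l,j)\in\mathcal I}\big\{\delta_{l,j}-g_{l,j}(x)+\Lambda_l\,(H(x)-w)\big\}.$$

The set $\mathcal X$ is compact and convex, and $f$ is convex in $(x,w)$ by (a). Imposing $N$ scenarios amounts to imposing the single scenario $t$ given by their entrywise maximum.

*Step 4: the scenario solution.* We show that the unique minimizer is $(\xi,H(\xi))$, where $\xi=\xi(t)$. This point is feasible by (14). The case $t\equiv M-1$ shows that RMP is feasible as well.

Let $(x,w)$ be a feasible point with $w\le H(\xi)$, and put $\sigma\doteq w-H(x)\ge0$. We first prove by induction that $x_l=\xi_l$ for $l\le z$.

Suppose that $x_i=\xi_i$ for all $i<l$. Then $\sigma\le H(\xi)-H(x)\le m\rho_lR^2$, so (b) gives $\Lambda_l\sigma\le1/(4mM^m)$. By feasibility,

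$$g_{l,j}(x)\ge t_{l,j}-\frac1{4mM^m},\qquad j=l,\dots,m.$$

Multiply by $M^{j-l}$ and sum over $j$ to obtain

$$y_{l,l}(x)+\frac14\ge u_{l,l}(t)-\frac14.$$

Since $\varphi_{l,l}(x)=\varphi_{l,l}(\xi)$, we have $y_{l,l}(x)-u_{l,l}(t)=x_l-\xi_l$. Thus $x_l\ge\xi_l-1/2$, and integrality gives $x_l\ge\xi_l$. If $x_l\ge\xi_l+1$, then

$$H(x)-H(\xi)\ge\rho_l-m\rho_{l+1}R^2>0,$$

which contradicts $H(x)\le w\le H(\xi)$. Hence $x_l=\xi_l$.

For $j>z$, the constraints of row $z+1$ now give $x_j-\xi_j\ge-b^m\Lambda_{z+1}\sigma$. Using $x_j^2-\xi_j^2\ge2\xi_j(x_j-\xi_j)$ and (b),

$$0\ge w-H(\xi)=\sigma+H(x)-H(\xi)\ge\sigma\big(1-2mRb^m\Lambda_{z+1}\rho_{z+1}\big)\ge\sigma/2.$$

So $\sigma=0$, and consequently $x_j\ge\xi_j\ge0$ for all $j$. Together with $H(x)\le H(\xi)$, this forces $x=\xi$ and $w=H(\xi)$.

*Step 5: the violation probability.* By (14), the solution satisfies the constraint $\delta$ exactly when $\delta\le t$ entrywise. Therefore

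$$1-V(\hat x_N)=\prod_{(l,j)\in\mathcal I}\frac{t_{l,j}+1}M.$$

The $d$ factors are independent. As $M\to\infty$, each converges in distribution to the maximum of $N$ independent uniform variables on $[0,1]$. Hence $-N\ln(1-V(\hat x_N))$ converges in distribution to a sum of $d$ independent exponential variables of mean one. The probability that this sum exceeds $\lambda$ is the right-hand side of (6).

It remains to treat $z=n$. Use the construction with $m$ integer variables. Multiply all $\rho_j$ by a common denominator and divide all $\Lambda_l$ by it, which preserves (a) and (b). Then $H(\xi(t))$ is an integer for every $t$, so requiring $w$ to be integer changes no solution. This construction has $n(n-1)/2=d+1$ factors, and (6) follows. ⋆

### 3.4 Proof of Corollary 1

A Poisson variable with integer mean $k$ is at most $k$ with probability at least $1/2$. So the right-hand side of (6) is at least $1/2$ when $\lambda\le d-1$. It is also always at least $e^{-\lambda}$. For $\beta<1/2$ it follows that

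$$N^*\ge\frac{\max\{s-2z-2,\ \ln(1/\beta)\}}{\ln\frac1{1-\epsilon}}. \tag{16}$$

We have $(z+1)n/2\le s\le(z+1)n$. For $n\ge3$ we also have $d=(z+1)(n-1-z/2)\ge s/6$. Furthermore,

$$\frac{2z+2}s\le\frac4n,\qquad\frac{z\ln q}s\le\frac{2\ln(9n^4)}n.$$

Finally, $\ln\frac1{1-\epsilon}$ lies between $\epsilon$ and $2\epsilon$, and is asymptotic to $\epsilon$ as $\epsilon\to0$. Both assertions follow by comparing (5) with (16). ⋆

## 4 A numerical example

Take $\epsilon=0.01$ and $\beta=10^{-6}$, with no restriction on the range of the variables. The table shows the necessary sample size (16), rounded down, and the sufficient sample size (5), rounded up. The last column is $h/\epsilon$, the leading term of the earlier range-independent bounds.

| $n$ | $z$ | $s$ | necessary, (16) | sufficient, (5) | $h/\epsilon$ |
|---|---|---|---|---|---|
| 105 | 5 | 620 | $6.0\times10^4$ | $1.1\times10^5$ | $3.2\times10^5$ |
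| 40 | 20 | 650 | $6.0\times10^4$ | $1.9\times10^5$ | $2.2\times10^9$ |
| 50 | 50 | 1325 | $1.2\times10^5$ | $4.5\times10^5$ | $1.1\times10^{17}$ |

In each row, (5) is within a factor of four of the worst-case requirement. With twenty integer variables it is about four orders of magnitude below $h/\epsilon$.

## A Removing the assumption that $\mathcal X$ is bounded

Let $\mathcal X$ in Theorem 3 be unbounded, and put $\mathcal X_k\doteq\{x\in\mathcal X:\|x-x^*\|\le k\}$ for $k=1,2,\dots$. The point $x^*$ remains the solution when $\mathcal X$ is replaced by $\mathcal X_k$. The bounded case therefore provides a suitable index set for each $k$.

There are only finitely many index sets, so one of them, say $B$, is suitable for infinitely many $k$. Any point of $\mathcal X\cap(x^*+\Gamma)\cap\bigcap_{i\in B}C_i$ that precedes $x^*$ would belong to $\mathcal X_k$ for one of these $k$, which is impossible. Hence $B$ is suitable for $\mathcal X$.
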